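# Optimal Genome Sizes for Universal Approximation with Simple Genetic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a genome must be for one genetic operation to sample an arbitrary distribution of child phenotypes. For a target on $m$ phenotypes of $n$ bits and error $\epsilon$, Meyerson, Qiu, and Miikkulainen showed that size $O(mn/\epsilon)$ suffices under single-point mutation, with either genetic programming or neural networks. The optimal sizes are shown here to be $\Theta(mn+1/\epsilon)$ for programs and $\Theta(n/\epsilon)$ for networks. Both are reached by genomes that detect a mutation, survive it, and use it as their random seed. Under uniform crossover, the known bound for programs is shown to be optimal, and the bound for networks is improved up to quadratically. Finally, crossover is exponentially more economical than single-point mutation as $\epsilon\to0$, but with a suitable encoding, uniform mutation matches it while flipping fewer than two bits on average.

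## 1 Introduction

An evolutionary algorithm can keep its knowledge of a domain in its operators or in its genomes. Meyerson, Qiu, and Miikkulainen [1] showed how far the second option goes. With genetic programming (GP) or neural network (NN) encodings, one crossover or one point mutation can approximate any distribution of child phenotypes. They called such encodings *expressive*.

The price of expressivity is genome size. The mutation constructions in [1] store a table of phenotypes and protect it by dilution: the genome is padded until the table is rarely hit. The size of the table is thereby multiplied by $1/\epsilon$. Their crossover constructions are much smaller, which led those authors to suggest that crossover may be inherently more economical. No lower bounds were given, and I know of no later improvement of the upper bounds.

This paper replaces dilution with detection. If a genome can tell where it was hit, then a mutation of the table is as useful as any other. With $\ell=n+\lg(1/\epsilon)$, the resulting sizes are as follows.

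| Encoding and operator | Bound in [1] | This paper |
|---|---|---|
| GP, single-point mutation | $O(mn/\epsilon)$ | $\Theta(mn+1/\epsilon)$ |
| NN, single-point mutation | $O(mn/\epsilon)$ | $\Theta(n/\epsilon)$ |
| GP, uniform crossover | $O(m\ell)$ | $\Theta(m\ell)$ |
| NN, uniform crossover | $O(mn+\log(1/\epsilon))$ | $O(\ell+\sqrt{m\ell})$ |

The upper bounds hold for all parameters, and the lower bounds for $2\le m\le\min\{2^{n/2},1/(2\epsilon)\}$. The last row is also tight if $m\le\ell$, or if weights are limited to the precision that its construction uses. The results bear on three areas:

- **Genetic programming:** Until the error falls below about $1/(mn)$, expressivity under mutation costs only a constant factor more than listing the phenotypes.
- **Neuroevolution:** Under single-point mutation, every distribution is as cheap, up to a constant factor, as one reliable jump from all zeros to all ones.
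- **Theory:** Crossover has a provable advantage over single-point mutation, but not over mutation in general.

## 2 Conceptual Framework

This section fixes the encodings and operators, following [1]. Lower bounds require exact conventions on size, so these are stated as well.

### 2.1 Encodings

An encoding $E$ maps genotypes to phenotypes in $Y=\{0,1\}^n$.

**2.1.1 Binary Encodings.** A genotype is a finite bit string, some or all of whose positions are evolvable. Its size is its length. The map $E$ is arbitrary but fixed.

**2.1.2 Genetic Programming.** A genotype is a program in the language of [1]. The constructions below use only binary vector constants, the comparisons $<$ and $>$, parity (par), elementwise $\oplus$, if, and return. As in the proofs of [1], the evolvable positions are the bits of the constants. Size counts the whole program text in bits, so GP is a binary encoding.

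**2.1.3 Neural Networks.** A genotype is an acyclic network whose single input is the constant 1. Each unit applies $\sigma(t)=1/(1+\exp(-t))$ to its *pre-activation*, which is a bias plus a weighted sum over incoming edges. There are $n$ output units, which have no outgoing edges, and rounding their values gives the phenotype. Size is the number of parameters, i.e., real weights and biases. Every weight is evolvable. The results hold whether the biases are all evolvable or all fixed.

### 2.2 Genetic Operators

**2.2.1 Uniform Crossover.** Two parents have the same structure. Each evolvable element of the child comes from a parent chosen by an independent fair coin.

**2.2.2 Single-point Mutation.** One evolvable element is chosen uniformly. A bit is flipped, while a network parameter receives centered Gaussian noise of fixed positive variance.

**2.2.3 Uniform Mutation.** Each of the $N$ evolvable bits is flipped independently with probability $1/N$, and the draw is repeated if none was flipped [2]. Without repetition, the child would be a clone with constant probability, which rules out expressivity. For networks, every evolvable parameter receives independent Gaussian noise.

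## 3 Complexity of Expressive Encodings

An encoding can turn unstructured variation of genotypes into structured variation of phenotypes [3, 4]. Expressivity is the extreme form of this effect, and complexity measures its cost. Throughout, $0<\epsilon\le1/2$, and the target $\mu$ gives probabilities $p_1,\dots,p_m\ge0$ to distinct phenotypes $\mathbf y_1,\dots,\mathbf y_m$. In particular, $\lg m\le n$.

**Definition 1** (Complexity, after [1]). The *complexity* of an encoding under an operator is the least $S=S(n,m,\epsilon)$ with the following property. For every target $\mu$ and all prescribed parent phenotypes, some parents of size at most $S$ have those phenotypes and a child phenotype distribution $P$ with
$$|P(\mathbf y)-\mu(\mathbf y)|<\epsilon\qquad\text{for all }\mathbf y\in Y.$$
The *TV complexity* is defined by the stronger requirement $d_{TV}(P,\mu)=\frac12\sum_{\mathbf y}|P(\mathbf y)-\mu(\mathbf y)|<\epsilon$.

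An upper bound on TV complexity is thus also an upper bound on complexity.

Size bounds are also known for neural generative models [5, 6], in which noise enters an intact network through its input. Under mutation, the noise damages the sampler itself. Research on fault-tolerant networks aims to make such damage invisible [7], whereas here it must produce a prescribed distribution. The closest idea comes from information theory, where a receiver decodes a message and then extracts randomness from the channel noise [8, 9]. The next section carries this idea into GP and NN genomes.

## 4 Optimal Complexity of GP and NN Encodings

The mechanism is first shown for a target with one phenotype, and then extended to all targets.

### 4.1 Special Case: Certain Miracle Jumps

A *miracle jump* [1] takes a parent with the all-zeros phenotype to a child with the all-ones phenotype. Suppose that single-point mutation must make this jump with probability greater than $1-\epsilon$.

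**4.1.1 Genetic Programming.** The following parent has $2n$ evolvable bits.

```
u = [1,...,1]
v = [1,...,1]
if u < v: return v
if v < u: return u
return u ⊕ v
```

It returns all zeros. Any mutation makes one vector smaller, and the program then returns the other. The jump has probability one, with no padding.

**4.1.2 Neural Networks.** No network can do the same. Let the parent have size $W$. Each output unit must have an evolvable weight or bias, since otherwise it has no incoming edge and its bit never changes. So, with probability at least $n/(2W)$, negative noise is added to a parameter of an output unit. All signals are positive, so this lowers one output and changes no other. The child is then all zeros, and hence
$$W>\frac{n}{2\epsilon}.\tag{1}$$

### 4.2 General Case: Universal Approximation

Each theorem is followed by an outline of its argument. Appendix A contains the full proofs.

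**Theorem 4.1.** *Under single-point mutation, GP has complexity $O(mn+1/\epsilon)$ and TV complexity $O(mn+m/\epsilon)$. Moreover, if $N\ge4mn$ and every $Np_i$ is an integer, then a parent with $N$ evolvable bits and any prescribed phenotype samples $\mu$ exactly.*

*Proof sketch.* Store each phenotype twice. Parity checks reveal which block was hit and which copy is intact. Each stored pair is counted towards the probability of some phenotype that has room for it, and padding supplies the remainder. ∎

Networks are harder. A program has fixed control flow, but every weight of a neural detector can itself mutate. The solution is to have detectors watch other detectors.

**Theorem 4.2.** *Under single-point mutation, NNs have complexity $O(n/\epsilon)$, independent of $m$, and TV complexity $O(mn+n/\epsilon)$. The parents can be layered networks of depth $O(\log(1/\epsilon))$ and $O(\log(m+1/\epsilon))$, respectively.*

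*Proof sketch.* Arrange modules of $O(n)$ parameters in a binary tree. All units are saturated, so a mutation is unlikely to change the logical value of the unit it hits. It does change the analog value, and the module above detects this with a checksum (cf. [10]). That module selects a phenotype and sends it to the root. Walker's alias method [11] ensures that four phenotypes per module suffice. Only the top three modules and the output layer go unwatched. ∎

By (1), the obstruction found in the output layer is therefore the only one, up to a constant factor.

For crossover, networks can be compressed by a different mechanism, namely bit extraction [12, 13]. The scheme of selecting a block of records and then scanning it is adapted from the memorization networks of Park et al. [14] and Vardi, Yehudai, and Shamir [15].

**Theorem 4.3.** *Under uniform crossover, NNs have TV complexity $O(\ell+\sqrt{m\ell})$. Each parameter can be a dyadic rational of $O(\ell+\sqrt{m\ell})$ bits.*

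*Proof sketch.* Crossover produces a uniform integer. The table that maps this integer to a phenotype has $O(m\ell)$ bits, which are packed into $O(\sqrt{m\ell})$ weights. A narrow, deep network selects one block and reads it bit by bit. ∎

Since $\sqrt{m\ell}\le m+\ell$, this bound is never of larger order than that of [1]. When $m=n$ and $\epsilon\ge2^{-n}$, it replaces $O(n^2)$ by $O(n)$. The next result supplies the lower bounds.

**Theorem 4.4.** *Let $2\le m\le\min\{2^{n/2},1/(2\epsilon)\}$.*

*(a) Every binary encoding has complexity $\Omega(m\ell)$ under every operator with at most two parents.*

*(b) Every binary encoding has complexity $\Omega(mn+1/\epsilon)$ under single-point mutation.*

*(c) NNs have complexity $\Omega(n/\epsilon)$ under single-point mutation. This part holds for all $m\ge1$.*

*(d) NNs have complexity $\Omega(\ell)$ under uniform crossover. If parameters are limited to $O(\ell+\sqrt{m\ell})$ bits, they have complexity $\Omega(\ell+\sqrt{m\ell})$.*

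*Proof sketch.* There are $2^{\Omega(m\ell)}$ targets of which no two can share parents. In addition, the operator must be able to produce an event of probability about $\epsilon$. Part (c) is (1). ∎

Thus GP is optimal among all binary encodings, for both operators. A richer programming language could improve only the constants.

## 5 Crossover and Mutation

Section 4 settles the comparison suggested in [1]. Fix $n$ and $2\le m\le2^{n/2}$, and let $\epsilon\to0$. For both GP and NNs, crossover needs size $\Theta(\log(1/\epsilon))$, while single-point mutation needs $\Theta(1/\epsilon)$. At moderate accuracy, however, GP shows no gap: in the range of Theorem 4.4, the two complexities have the same order exactly when $1/\epsilon=O(m\ell)$.

Does the gap come from recombination, or from the restriction to a single point? This section shows that it comes from the restriction. Appendix B contains the full proofs.

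**Theorem 5.1.** *There is a binary encoding, with every bit evolvable, that has TV complexity $O(m\ell)$ under uniform mutation.*

*Proof sketch.* The parent is a codeword that describes its own phenotype and the target. Decoding a child recovers this description and the set of flipped positions, and that set selects the phenotype. Rare mutations of many bits supply the very small probabilities needed for high accuracy. ∎

By Theorem 4.4(a), this order is optimal, and no binary encoding does better with crossover. The encoding is purpose-built, and no claim is made about its decoding time. For networks, the comparison even reverses.

**Theorem 5.2.** *Under uniform mutation, NNs have TV complexity $O(mn)$, independent of $\epsilon$.*

*Proof sketch.* Use a bottleneck followed by thresholds, as in [1]. Noise at the bottleneck is the seed, and all other parameters are made so large that their noise is immaterial. ∎

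## 6 Discussion and Future Work

*Biological Interpretation.* In these constructions, the same redundancy that protects a genome also shapes its variation. They give a simple model in which robustness and evolvability have a common mechanism.

*Theory.* One case in the table remains open: NN crossover with $m\gg\ell$ and unlimited precision. Counting arguments there meet the gap between quadratic and quartic bounds on the VC dimension of sigmoid networks [13, 16]; see [17] for recent related work. Depth is another open question. The networks of [1] have constant depth, whereas Theorem 4.2 uses logarithmic depth, and Theorem 4.3 uses a deep network with edges that skip to the output layer.

*Practice.* Like the universality theorems of [1], these results establish that suitable parents exist. They do not show that evolution finds them. The networks also rely on large weights and exact arithmetic. The GP template is the most practical starting point, since it needs only duplication and parity.

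*Open-ended Evolution.* Universality under mutation does not extend to arbitrary two-generation behavior, at any size. For GP and NNs, successive mutations are independent, identically distributed increments $d,d'$ that commute. If $E(x+d)\ne E(x+d')$, then one of the two differs from $E(x+d+d')$. By symmetry, a grandchild's phenotype therefore differs from its parent's with probability at least $\frac12(1-\sum_{\mathbf y}P(\mathbf y)^2)$. Diverse children cannot all breed true, and it would be useful to characterize the lineages that are possible.

## 7 Conclusion

A genome can turn a mutation of its own stored information into a sample from a prescribed distribution. This mechanism reduces the complexity of single-point mutation to its optimal order for both GP and NNs. The accompanying bounds show that crossover is more economical at high accuracy, and that suitable encodings remove this advantage once mutation may change several positions.

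## References

[1] E. Meyerson, X. Qiu, and R. Miikkulainen. 2022. Simple genetic operators are universal approximators of probability distributions (and other advantages of expressive encodings). *GECCO*. arXiv:2202.09679.

[2] E. Carvalho Pinto and C. Doerr. 2018. Towards a more practice-aware runtime analysis of evolutionary algorithms. arXiv:1812.00493.

[3] L. Altenberg. 1994. The evolution of evolvability in genetic programming. In *Advances in Genetic Programming*.

[4] M. Toussaint. 2003. The structure of evolutionary exploration: On crossover, buildings blocks and estimation-of-distribution algorithms. *GECCO*. arXiv:nlin/0212030.

[5] Y. Yang, Z. Li, and Y. Wang. 2021. On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353.

[6] D. Perekrestenko, L. Eberhard, and H. Bölcskei. 2021. High-dimensional distribution generation through deep neural networks. arXiv:2107.12466.

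[7] D. S. Phatak and I. Koren. 1995. Complete and partial fault tolerance of feedforward neural nets. *IEEE Trans. Neural Networks* 6.

[8] S. Venkatesan and V. Anantharam. 1998. The common randomness capacity of a pair of independent discrete memoryless channels. *IEEE Trans. Information Theory* 44.

[9] M. Bloch. 2010. Channel intrinsic randomness. *ISIT*.

[10] K.-H. Huang and J. A. Abraham. 1984. Algorithm-based fault tolerance for matrix operations. *IEEE Trans. Computers* C-33.

[11] A. J. Walker. 1977. An efficient method for generating discrete random variables with general distributions. *ACM Trans. Mathematical Software* 3.

[12] P. Koiran. 1996. VC dimension in circuit complexity. *IEEE Conference on Computational Complexity*.

[13] P. Koiran and E. D. Sontag. 1997. Neural networks with quadratic VC dimension. *J. Computer and System Sciences* 54.

[14] S. Park, J. Lee, C. Yun, and J. Shin. 2021. Provable memorization via deep neural networks using sub-linear parameters. *COLT*. arXiv:2010.13363.

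[15] G. Vardi, G. Yehudai, and O. Shamir. 2022. On the optimal memorization power of ReLU neural networks. *ICLR*. arXiv:2110.03187.

[16] M. Karpinski and A. Macintyre. 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Computer and System Sciences* 54.

[17] J. Li, D. Reichman, R. Williams, and T. Wu. 2026. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.

[18] E. N. Gilbert. 1952. A comparison of signalling alphabets. *Bell System Technical Journal* 31.

## A Proofs for Section 4

The prescribed parent phenotypes are $\mathbf y'$ for mutation and $\mathbf y'_1,\mathbf y'_2$ for crossover. The bracket $[\,\cdot\,]$ around a condition is its indicator.

**Lemma A.1** (Rounding). *For every integer $Q\ge1$ there is a distribution $\nu$ on $\mathbf y_1,\dots,\mathbf y_m$ whose values are multiples of $1/Q$, with $|\nu(\mathbf y_i)-p_i|<1/Q$ for all $i$. It has at most $Q$ support points, and $d_{TV}(\nu,\mu)<m/(2Q)$.*

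*Proof.* Set $Q\nu(\mathbf y_i)=\lfloor Q\sum_{j\le i}p_j\rfloor-\lfloor Q\sum_{j<i}p_j\rfloor$. ∎

**Lemma A.2** (Splitting). *If positive numbers $q_v\le1/m$ sum to one, then $\mu=\sum_vq_v\mu_v$ for distributions $\mu_v$ with at most four support points each.*

*Proof.* Divide $[0,1)$ into $m$ equal cells and label it by the alias method [11], as follows. Suppose that $k\ge2$ cells and $k$ phenotypes remain, with total unplaced mass $k/m$. The lightest phenotype has mass at most $1/m$, and another has mass at least $1/m$. Place all of the lightest in one cell, fill that cell from the other, and discard the lightest. The last phenotype fills the last cell.

Now $\mathbf y_i$ labels a set of measure $p_i$, and each cell has at most two labels. Cut $[0,1)$ into half-open intervals of lengths $q_v$, and let $\mu_v$ be the distribution of labels in interval $v$. Each interval meets at most two cells. ∎

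### Proof of Theorem 4.1

Suppose that $N\ge4mn$ and that all $N_i=Np_i$ are integers. Put $\mathbf y_0=\mathbf y'$. For $k=0,\dots,m$, declare two constants $\mathbf u_k=\mathbf v_k=\mathbf y_k$. Each pair forms a *block* of $2n$ bits. Since
$$\sum_{i=1}^m\Big\lfloor\frac{N_i}{2n}\Big\rfloor>\frac N{2n}-m\ge m,$$
these $m+1$ blocks can be given labels in $\{1,\dots,m\}$ so that the blocks labeled $i$ hold at most $N_i$ bits. If they hold fewer, add a block $\mathbf a_i$ of zeros, labeled $i$, to make the total exactly $N_i$. There are now $N$ evolvable bits.

The *test* of a block is $\operatorname{par}(\mathbf u_k\oplus\mathbf v_k)$ or $\operatorname{par}(\mathbf a_i)$, according to its type. All tests are 0 in the parent. After one flip, only the test of the block that was hit is 1.

Let the names $(\mathbf w_i,\mathbf w'_i)$ stand for $(\mathbf u_i,\mathbf v_i)$ if $\mathbf y_i$ has even parity, and for $(\mathbf v_i,\mathbf u_i)$ otherwise. For each block, with label $i$, the program contains the lines

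```
if test > par(u_i): return w_i
if test: return w'_i
```

Its last line returns $\mathbf u_0$, so the parent has phenotype $\mathbf y'$.

Suppose that a block labeled $i$ is hit. If $\mathbf u_i$ has the parity of $\mathbf y_i$, then $\mathbf u_i$ is intact, and the two lines return it. Otherwise the flip was in $\mathbf u_i$, and they return the intact $\mathbf v_i$. So the child is $\mathbf y_i$ with probability exactly $N_i/N$.

There are $O(m)$ lines, and each variable name takes $O(1+\log m)=O(n)$ bits. The size is therefore $O(N)$. For general $\mu$, apply Lemma A.1 with $Q=N=\max\{4mn,\lceil1/\epsilon\rceil\}$. For total variation, use $Q=N=\max\{4mn,\lceil m/\epsilon\rceil\}$. ∎

### Proof of Theorem 4.2

It suffices to prove the TV statement. The other statement follows by rounding with $Q=\lceil2/\epsilon\rceil$, which leaves at most $Q$ phenotypes, and applying the TV statement with error $\epsilon/2$.

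*Architecture.* Take the smallest perfect binary tree with $T\ge160\max\{m,1/\epsilon\}$ nodes. The two nodes directly below an internal node are its *feeders*. Each node $v$ holds $U=n+6$ units: a *register* $r_{v,0},\dots,r_{v,n}$ and five *sensors* $s_{v,1},\dots,s_{v,5}$. The edges are as follows, and an edge is kept even if its weight is zero.

- Each unit of a leaf has one edge from the input.
- Each sensor of an internal node has edges from all $2U$ units of its feeders.
- For internal $v$, the unit $r_{v,j}$ has edges from $r_{u,0}$, $r_{u,j}$, and the five sensors of each feeder $u$.
- Output $j$ has edges from register units $0$ and $j$ of the root.

The network is layered and has depth $O(\log T)$. Each node has at least $U$ evolvable parameters, and at most $15(n+1)+5(2U+1)\le25U$ parameters in all. The output layer has at most $3U$. The size is thus $O(TU)=O(mn+n/\epsilon)$.

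For each internal node $v$ other than the root, let $\mathcal A_v$ be the event that the mutated parameter belongs to a unit in a feeder of $v$. These events are disjoint. Their union $\mathcal A$ misses only the root, its feeders, and the outputs, so
$$\Pr[\text{not }\mathcal A]\le78/T<\epsilon/2.\tag{2}$$
The numbers $q_v=\Pr[\mathcal A_v\mid\mathcal A]$ depend only on the architecture, and $q_v\le2\cdot50/T\le1/m$. Write $\mu=\sum_vq_v\mu_v$ by Lemma A.2.

Let $\xi$ be the mutation noise and $\delta=\epsilon/6$. Choose $G\ge6$ with $\Pr[|\xi|>G-6]\le\delta$. Say that a unit *reads* a bit if its value is within $1/400$ of that bit. A pre-activation of at least $6$ makes it read 1, and one of at most $-6$ makes it read 0.

The parameters are now set from the leaves upward, together with auxiliary vectors $\mathbf c_{v,k}\in\{-1,0,1\}^{n+1}$ for $k=1,\dots,5$. The following invariant is maintained.

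> **(I)** In the unmutated network, every unit of the tree has pre-activation at most $-G$.

In a leaf, take weights $-G$, biases 0, and $\mathbf c_{v,k}=\mathbf 0$.

*Registers.* For internal $v$, give $r_{v,j}$ the pre-activation $4G\lambda_{v,j}$, where
$$\lambda_{v,j}=-\frac12+\sum_{u\text{ feeds }v}\Big(22\,r_{u,j}-11\,r_{u,0}+\sum_{k=1}^5c_{u,k,j}\,s_{u,k}\Big).$$
If the parameters of $v$ are unmutated, three rules hold for every $\mathbf z\in Y$.

- **(R1)** If all units of both feeders read 0, then every $\lambda_{v,j}\le-1/4$, and the register of $v$ reads $\mathbf 0$.
- **(R2)** If both feeder registers read $\mathbf 0$, and the feeder sensors read bits $\bar s_{u,k}$ with $\sum_{u,k}\mathbf c_{u,k}\bar s_{u,k}=(1,\mathbf z)$, then the register of $v$ reads $(1,\mathbf z)$.
- **(R3)** If one feeder register reads $(1,\mathbf z)$ and the other reads $\mathbf 0$, then the register of $v$ reads $(1,\mathbf z)$, whatever the sensor values.

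For (R1) and (R2), replacing values by the bits they read gives $\lambda_{v,j}=\pm1/2$ with the required sign. This replacement changes $\lambda_{v,j}$ by at most $76/400<1/4$. For (R3), the registers contribute $\pm11$ with the required sign, up to an error of $66/400$. All other terms total at most $10.5$ in absolute value. In each case $|\lambda_{v,j}|\ge1/4$, which proves the rules. Rule (R1) also gives (I) for registers.

*Sensors.* The root's sensors get weights 0 and bias $-G$. For any other internal $v$, let $\Delta_v$ be the sum of the values of its $2U$ feeder units, minus the value of that sum in the unmutated network.

On $\mathcal A_v$, the mutation affects just one of these units, because they lie in the same layer. Thus
$$\Delta_v=\sigma(t_0+a\xi)-\sigma(t_0),$$
where $t_0$ is that unit's original pre-activation, and $a\in(0,1]$ is the signal on the mutated edge, or 1 for a bias. This expression is strictly increasing in $\xi$. So the law of $\Delta_v$ given $\mathcal A_v$ has no atoms. It depends only on parameters already set. In the rest of this step, probabilities are conditional on $\mathcal A_v$.

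Cutting this law at quantiles gives a step function $\mathbf z_v:\mathbb R\to Y$, with at most three jumps, such that $\mathbf z_v(\Delta_v)$ has law $\mu_v$. Choose $\eta_v>0$ with $\Pr[|\Delta_v|\le\eta_v]\le\delta$, and define
$$\phi_v(t)=\begin{cases}\mathbf 0,&|t|\le\eta_v,\\(1,\mathbf z_v(t)),&|t|>\eta_v.\end{cases}$$
This function vanishes near zero and has at most five jumps. Hence there are nonzero numbers $\tau_{v,1},\dots,\tau_{v,5}$ such that, away from these points,
$$\phi_v(t)=\sum_{k=1}^5\mathbf c_{v,k}\,[t/\tau_{v,k}>1].\tag{3}$$
Here $\mathbf c_{v,k}$ is the change in $\phi_v$ on crossing $\tau_{v,k}$ away from zero. Unused indices get $\mathbf c_{v,k}=\mathbf 0$ and $\tau_{v,k}=1$.

Give $s_{v,k}$ the pre-activation $H_v(\Delta_v/\tau_{v,k}-1)$, which is affine in its inputs. Since the law of $\Delta_v$ has no atoms, $H_v\ge G$ can be chosen so that all five pre-activations have absolute value at least 6 with probability at least $1-\delta$. Without mutation they equal $-H_v$, so (I) is preserved.

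*Outputs.* Give output $j$ the pre-activation
$$2r_{\mathrm{root},j}-r_{\mathrm{root},0}+y'_j-\tfrac12.$$
The phenotype is $\mathbf y'$ if the root register reads $\mathbf 0$, and $\mathbf z$ if it reads $(1,\mathbf z)$. By (I), the parent has phenotype $\mathbf y'$.

*Child distribution.* Condition on $\mathcal A_v$. With probability at least $1-3\delta$, three things hold together: $|\xi|\le G-6$, $|\Delta_v|>\eta_v$, and the sensor pre-activations of $v$ all have absolute value at least 6. Assume that they do.

By (I), the mutated unit still has pre-activation at most $-6$. So all feeder units of $v$ read 0, and the register of $v$ reads $\mathbf 0$ by (R1). The sensors of $v$ read the indicators in (3). Every node off the path from the mutation to the root is unaffected, and all its units read 0. By (R2), the register directly above $v$ reads $(1,\mathbf z_v(\Delta_v))$. By (R3), so does every register further up. The child is therefore $\mathbf z_v(\Delta_v)$.

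It follows that the child's law given $\mathcal A_v$ is within $3\delta$ of $\mu_v$ in total variation. Averaging with weights $q_v$ and using (2) gives $d_{TV}(P,\mu)<3\delta+\epsilon/2=\epsilon$. ∎

### Proof of Theorem 4.3

*The table.* Let $L=\lceil\lg(4m/\epsilon)\rceil=O(\ell)$ and $Q=2^L$. Take $\nu$ from Lemma A.1. Define $F:\{0,\dots,Q-1\}\to Y$ by giving $Q\nu(\mathbf y_i)$ consecutive integers to each $\mathbf y_i$, and then resetting $F(0)=\mathbf y'_1$ and $F(Q-1)=\mathbf y'_2$. For uniform $A$, the law of $F(A)$ is within $m/(2Q)+2/Q<\epsilon$ of $\mu$ in total variation.

The domain of $F$ splits into at most $m+2$ nonempty intervals $[t_i,t_{i+1})$ on which $F$ has a constant value $\mathbf z_i$. Write each as a record $(t_i,t_{i+1},\mathbf z_i)$ of $2(L+1)+n$ bits. Concatenate the records in consecutive groups of $h=\lceil\sqrt{m/\ell}\,\rceil$, filling the last group with all-zero records. This gives integers $D_1,\dots,D_M$ of $B$ bits each, where
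$$M=O(\sqrt{m\ell}),\qquad B=h(2L+2+n)=O(\ell+\sqrt{m\ell}).$$
Let $\theta_k$ be the first left endpoint in group $k$, and put $D_0=0$.

*A lookup procedure.* Use six integer variables $A,D,Z,t,f,b$, all but $A$ initially zero. Let $\mathrm{pop}_k(X)$ denote the instruction
$$(b,X)\leftarrow(0,2X)+(1,-2^k)\,[X\ge2^{k-1}],$$
which moves the leading bit of the $k$-bit word $X$ into $b$. To *load* $t$, set $t\leftarrow0$ and then repeat $L+1$ times: $\mathrm{pop}_B(D)$; $t\leftarrow2t+b$. The procedure is:

1. For $k=1,\dots,M$: $D\leftarrow D+(D_k-D_{k-1})[A\ge\theta_k]$.
2. Repeat $h$ times:
   - Load $t$, and set $f\leftarrow[A-t\ge0]$.
   - Load $t$, and set $f\leftarrow f-[A-t\ge0]$.
   - For $j=1,\dots,n$: $\mathrm{pop}_B(D)$; $Z\leftarrow Z+2^{n-j}[b+f\ge2]$.
3. Repeat $n$ times: $\mathrm{pop}_n(Z)$.

Step 1 selects the group whose intervals contain $A$. In Step 2, the two tests leave $f=1$ for the record containing $A$, and $f=0$ for every other record. So $Z$ becomes $F(A)$, and the indicators in Step 3 are its bits.

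There are $J=O(M+B)$ instructions. With $\mathbf x$ the vector of variables, each has the form
$$\mathbf x\leftarrow\Lambda\mathbf x+\mathbf c\,[\mathbf w\cdot\mathbf x\ge\theta]$$
with integer coefficients. The absolute row sums of $\Lambda$ are at most 3, and $\|\mathbf w\|_1\le2$. All variables, all entries of $\mathbf c$, and $\theta$ have absolute value at most $2^B$.

*The parents.* Put $\rho=2^{-(2J+3B+5)}$ and $\kappa=2^{3B+2}\rho$, so that $4^J\kappa=1/8$. The first layer has $L$ units with bias 0. Their input weights are $-1/\rho$ in the first parent and $1/\rho$ in the second. All other parameters are shared. These units are thus within $\rho$ of the bits of an integer $A$, which is $0$ and $Q-1$ in the parents and uniform in the child.

Each instruction takes one further layer of seven units. The claim is that, after $j$ instructions, a fixed affine function $\tilde{\mathbf x}$ of the current layer satisfies $\|\tilde{\mathbf x}-\mathbf x\|_\infty\le4^j\kappa$ for every $A$. For $j=0$, weighting the first layer by powers of two gives error at most $2^L\rho\le\kappa$.

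For the inductive step, use the units
$$u_i=\sigma(\rho\tilde x_i)\quad(i=1,\dots,6),\qquad s=\sigma\big((\mathbf w\cdot\tilde{\mathbf x}-\theta+\tfrac12)/\rho\big).$$
The current error is at most $1/8$, and $\mathbf w\cdot\mathbf x-\theta$ is an integer. So $s$ is within $\exp(-1/(4\rho))\le4\rho$ of the correct indicator.

Next, $4\sigma(t)-2=2\tanh(t/2)$ gives $|4\sigma(t)-2-t|\le|t|^3/12$. Hence $\hat x_i=(4u_i-2)/\rho$ is within $\rho^22^{3B+3}/12$ of $\tilde x_i$. The new estimate $\Lambda\hat{\mathbf x}+\mathbf cs$ is affine in the new layer, and its error is at most
$$3\cdot4^j\kappa+\rho^22^{3B+1}+\rho\,2^{B+2}\le4^{j+1}\kappa.$$
This proves the claim.

Finally, give output $j$ the pre-activation $s-1/2$, where $s$ is the indicator unit of the $j$th instruction of Step 3. The phenotype is then exactly $F(A)$. There are $O(L+J+n)$ parameters, each a dyadic rational of $O(J+B)$ bits. Both quantities are $O(\ell+\sqrt{m\ell})$. ∎

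### Proof of Theorem 4.4

Let $Q=\lfloor1/(2\epsilon)\rfloor\ge m$. Let $\mathcal F$ be the family of distributions with exactly $m$ support points whose values are multiples of $1/Q$. Any two members differ somewhere by at least $2\epsilon$, so no child distribution approximates both. Moreover,
$$|\mathcal F|=\binom{2^n}{m}\binom{Q-1}{m-1}\ge\Big(\frac{2^n}m\Big)^m\Big(\frac Qm\Big)^{m/2}.$$
Using $\lg m\le n/2$ and $1/\epsilon<2Q+2\le Q^3$,
$$\lg|\mathcal F|\ge\frac{mn}4+\frac m2\lg Q\ge\frac{m\ell}6.\tag{4}$$

(a) The parents determine the child distribution. There are fewer than $2^{2S+2}$ pairs of strings of length at most $S$. By (4), $S=\Omega(m\ell)$.

(b) Take the target with probabilities $\epsilon$ and $1-\epsilon$. Some child probability must lie strictly between $0$ and $2\epsilon$. With $N$ evolvable bits, all child probabilities are multiples of $1/N$. So $N>1/(2\epsilon)$, and (a) supplies the other term.

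(c) This is (1), which was proved for a target with one phenotype.

(d) Let the parents have size $W$. The output biases give $W\ge n$. All child probabilities are multiples of $2^{-W}$, so the target in (b) forces $2^{-W}<2\epsilon$. The complexity $S$ is therefore $\Omega(\ell)$, which also settles the second statement when $m\le\ell$.

Suppose now that $m>\ell$ and that parameters have $\beta=O(\sqrt{m\ell})$ bits. Two parents of size at most $S$, including their graph, can be described in $O(S(\beta+\log S))$ bits. By (4), $S(\beta+\log S)=\Omega(m\ell)$. Either $S\ge\sqrt{m\ell}$, or else $\beta+\log S=O(\sqrt{m\ell})$. In both cases $S=\Omega(\sqrt{m\ell})$. ∎

## B Proofs for Section 5

### Proof of Theorem 5.1

*The encoding.* For each length $N$, put $k=\lfloor N/(4\lg(N+1))\rfloor$. A Hamming ball of radius $2k$ contains at most $(N+1)^{2k}\le2^{N/2}$ strings. Greedy selection [18] therefore gives at least $2^{N/2}$ codewords at pairwise distance greater than $2k$. Fix a distinct codeword for each message of $\lfloor N/2\rfloor$ bits.

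Interpret a message, in a fixed self-delimiting format followed by padding, as a phenotype $\mathbf y'$ and a distribution $\nu$. The distribution is listed by its support points and their dyadic probabilities.

For a nonzero mask $\mathbf d\in\{0,1\}^N$, let $\pi(\mathbf d)$ be its probability under uniform mutation. Given $\nu$, process the masks with $1\le|\mathbf d|\le k$ in order of increasing Hamming weight, breaking ties lexicographically. Each phenotype $\mathbf y$ starts with budget $\nu(\mathbf y)$. Assign $\mathbf d$ to the first phenotype whose remaining budget is at least $\pi(\mathbf d)$, if there is one, and deduct $\pi(\mathbf d)$ from that budget.

If $\mathbf c$ is a codeword describing $(\mathbf y',\nu)$, set $E(\mathbf c)=\mathbf y'$, and let $E(\mathbf c\oplus\mathbf d)$ be the phenotype assigned to $\mathbf d$. The balls of radius $k$ around codewords are disjoint, so this is unambiguous. All remaining strings map to $\mathbf 0$. The encoding depends only on $n$.

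*The parent.* Obtain $\nu$ from Lemma A.1 with $Q=2^{\lceil\lg(m/\epsilon)\rceil}$, so that $d_{TV}(\nu,\mu)<\epsilon/2$. The pair $(\mathbf y',\nu)$ takes $O(m\ell)$ bits. Let $N=\lceil Cm\ell\rceil$ for a large absolute constant $C$, and take a codeword describing this pair as the parent.

*Every processed mask is assigned.* When a mask $\mathbf d$ of weight $j\le k$ is processed, no mask of weight $j+1$ has been charged. Since $2\le j+1\le N-2$, the total remaining budget is at least
$$\binom N{j+1}\frac{\pi(\mathbf d)}{N-1}\ge\frac N2\,\pi(\mathbf d)\ge m\,\pi(\mathbf d).$$
At most $m$ phenotypes share this budget, so one of them can accept $\mathbf d$.

*Error.* The assigned mass at each phenotype is at most both its child probability and its probability under $\nu$. Hence
$$d_{TV}(P,\nu)\le\Pr[|\mathbf d|>k]\le2\binom N{k+1}N^{-(k+1)}\le\frac2{(k+1)!}.$$
The factor 2 accounts for conditioning on a nonzero mask. Since $k+1>N/(4\lg(N+1))$, Stirling's bound gives $\lg((k+1)!)=\Omega(N)$. For large $C$, the error is therefore below $\epsilon/2$, and $d_{TV}(P,\mu)<\epsilon$. ∎

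### Proof of Theorem 5.2

Let the first layer be one unit $u$, with weight and bias zero. Its value is $1/2$ in the parent, and has a law without atoms in the child. Cut this law at quantiles to produce $\mu$, and then reassign a small neighborhood of $1/2$ to $\mathbf y'$. This gives a $Y$-valued step function
$$F(t)=\mathbf c_0+\sum_k\mathbf c_k[t>\tau_k]$$
with at most $m+1$ jumps, none at $1/2$. It has $F(1/2)=\mathbf y'$, and in the child the law of $F(u)$ is within $\epsilon/2$ of $\mu$ in total variation.

Let the second layer have units $s_k=\sigma(G(u-\tau_k))$. Give output $j$ the pre-activation $G(c_{0,j}-\frac12+\sum_kc_{k,j}s_k)$. There are $O(mn)$ parameters.

Fix any noise vector for which $u\notin\{\tau_k\}$. The zero vector and almost every other vector qualify. The noise terms in each pre-activation are bounded independently of $G$, because all signals lie in $(0,1]$. As $G\to\infty$, each $s_k$ therefore tends to $[u>\tau_k]$, and the phenotype is eventually $F(u)$. By dominated convergence, some finite $G$ gives the parent phenotype $\mathbf y'$ and makes the child equal to $F(u)$ with probability greater than $1-\epsilon/2$. Then $d_{TV}(P,\mu)<\epsilon$. ∎
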